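# SHARP CONDITIONS FOR UNIT STEPS WITH ESSENTIALLY QUADRATIC PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An augmented Lagrangian with an essentially quadratic penalty term is studied as a merit function for sequential quadratic programming, with constraints given by an arbitrary closed convex cone. We assume bounded subproblem multipliers and bounded, uniformly positive definite Hessian approximations. We then determine when all superlinear full steps are eventually accepted, for every problem with the given cone and every fixed positive penalty coefficient. For an exponent $\rho\in(1,2)$, this property is equivalent to a little-$o$ Hölder error bound of order $2-2/\rho$ for the affine sections of the polar cone. The admissible exponents in $[1,2]$ are exactly $1<\rho<2$ for nonlinear programming, and $1<\rho<2^N/(2^N-1)$ for a semidefinite constraint of order $N$. A single logarithmic penalty term works for all semialgebraic cones. No rank condition, strict complementarity, second-order sufficiency or convergence of the multipliers is assumed. If the subproblems are solvable and the iterates bounded, a bound on the step length gives global convergence without changing the penalty coefficient.

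**Key Words:** Merit functions, sequential quadratic programming, Maratos effect, error bounds, semidefinite programming, superlinear convergence

## 1. Introduction

A sequential quadratic programming (SQP) method obtains its search direction by minimizing a quadratic model subject to linearized constraints. A line search on a merit function then decides how much of the step to take. With the absolute value penalty function, such a search yields global convergence (Han [9]). Fast local convergence requires suitable Hessian approximations (see, e.g., Bonnans [4]) and stepsizes tending to one.

The merit function may, however, reject a full step that reduces the error superlinearly. This is the Maratos effect [16]. It can be avoided by relaxing monotonicity (Chamberlain et al. [5]), by correcting the step (Mayne & Polak [17]), or by bringing the Lagrangian into the acceptance test (Powell & Yuan [20], Gill et al. [8], Ulbrich [23]). The result closest to ours is that of Bonnans [3], who adds to the Lagrangian a nondifferentiable penalty with a sufficiently small coefficient. These analyses concern regular solutions satisfying a second-order sufficient condition.

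For degenerate problems, Gill, Kungurtsev & Robinson [7] and Izmailov, Solodov & Uskov [12] obtain unit steps along stabilized directions, under second-order sufficiency or noncriticality of a multiplier. Izmailov [11] treats linear convergence to critical multipliers under equality constraints. For semidefinite constraints, Li & Zhang [14] use a second-order correction, and assume strict complementarity and strong second-order sufficiency.

Essentially quadratic penalties, whose exponents lie between one and two, originate in multiplier methods (Kort & Bertsekas [13]; see also [1], [18]). Papadakis & Papalambros [19] proposed them for the SQP line search. Their main result, Lemma 3.2 of [19], asserts that under a rank condition a particular exponent rule makes the unit step decrease the merit function, for any fixed penalty coefficient. As we show in Section 2, that assertion needs correction. The underlying idea, that such a penalty removes the threshold on the coefficient, is theirs and is sound.

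Here we determine the exact scope of this idea. As in Facchinei [6], we ask whether every superlinear step is accepted; we do not prove that a given Hessian update produces such steps. We keep the boundedness and definiteness assumptions of [19], weaken the rank condition to boundedness of the subproblem multipliers, and allow any closed convex cone. To our knowledge, both acceptance in this generality and its equivalence with an error bound are new.

Section 2 introduces the merit function. Section 3 proves the acceptance theorem and its converse. Section 4 treats global convergence. Section 5 summarizes the algorithm and gives three examples that establish the remaining sharpness claims.

## 2. Motivation

Let $K$ be a closed convex cone in a Euclidean space, and let $K^\circ=\{\lambda:\langle\lambda,s\rangle\le0\text{ for all }s\in K\}$ be its polar. We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\in K,\tag{2.1}$$

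where $x\in\mathbb R^n$ and $f,g$ are twice continuously differentiable. Nonlinear programming corresponds to $K=\{0\}^i\times\mathbb R_-^j$. Semidefinite programming corresponds to the cone $\mathbb S^N_-$ of negative semidefinite matrices of order $N$, with the Frobenius norm.

Put $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$. Derivatives of $L$ are taken with respect to $x$. The subproblem at $x_k$, with a symmetric matrix $B_k$, is

$$\text{minimize } \tfrac12d^TB_kd+\nabla f(x_k)^Td\quad\text{subject to } g(x_k)+g'(x_k)d\in K.\tag{2.2}$$

We use a direction $d_k$ and a multiplier $\lambda_k$ satisfying its optimality conditions

$$\nabla L(x_k,\lambda_k)=-B_kd_k,\quad z_k:=g(x_k)+g'(x_k)d_k\in K,\quad\lambda_k\in K^\circ,\quad\langle\lambda_k,z_k\rangle=0.\tag{2.3}$$

The merit function of [19] is $L(\cdot,\lambda_k)$ plus a penalty on the violated constraints. Apply it to the minimization of $2x^2$ subject to $-x\le0$, with $B_k=1$. At any $x_k>0$ we find $d_k=-x_k$ and $\lambda_k=3x_k$. The full step reaches the solution, yet it raises the merit function from $-x_k^2$ to $0$, whatever the coefficient and the exponents. Thus Lemma 3.2 of [19] does not hold as stated. Some hypothesis on the quality of the step is also indispensable: if the constraint is removed, the full step multiplies $f$ by nine.

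The first difficulty is resolved by searching in a slack variable as well, as in [8]. We define

$$m(x,s,\lambda)=f(x)+\langle\lambda,g(x)-s\rangle+cP(\|g(x)-s\|),\qquad s\in K,\quad c>0.\tag{2.4}$$

A *penalty term* $P$ is a convex, continuously differentiable function on $[0,\infty)$ such that

$$P(0)=0,\qquad P(t)>0\ \text{ and }\ tP'(t)\le2P(t)\quad\text{for }t>0.\tag{2.5}$$

The main examples are

$$P_\rho(t)=\frac{t^\rho}{\rho}+\frac{t^2}{2}\quad(1\le\rho\le2),\qquad P_{\log}(t)=\int_0^t\frac{d\tau}{\ln(e+1/\tau)}.\tag{2.6}$$

The first is the function used in [19], now with a fixed exponent. For the second, $P'_{\log}(t)$ increases from zero and $P'_{\log}(t)/t$ decreases. Hence $P_{\log}(t)\ge tP'_{\log}(t)/2$. This gives Eq. (2.5), and also $P_{\log}(t)/t^\rho\to\infty$ as $t\to0$ for every $\rho>1$.

Given any $s_k\in K$, for instance the projection of $g(x_k)$ on $K$, the line search is performed on

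$$m_k(\alpha)=m\big(x_k+\alpha d_k,\ (1-\alpha)s_k+\alpha z_k,\ \lambda_k\big),\qquad0\le\alpha\le1.\tag{2.7}$$

We write $w_k=g(x_k)-s_k$.

Two demands on $P$ compete. It must be flat enough at zero to ignore the second-order infeasibility created by a full step. It must also be steep enough to dominate the effect of the multiplier error on $\langle\lambda_k,w_k\rangle$. The size of that error depends on the geometry of $K^\circ$.

## 3. Convergence Analysis

By Eq. (2.3),

$$m_k(\alpha)=L(x_k+\alpha d_k,\lambda_k)-(1-\alpha)\langle\lambda_k,s_k\rangle+cP\big(\|(1-\alpha)w_k+O(\alpha^2\|d_k\|^2)\|\big).\tag{3.1}$$

The right derivative at zero is therefore

$$m_k'(0)=-p_k-c\|w_k\|P'(\|w_k\|),\qquad p_k:=d_k^TB_kd_k-\langle\lambda_k,s_k\rangle\ge d_k^TB_kd_k.\tag{3.2}$$

It is negative for every $c>0$ when $B_k$ is positive definite and $d_k\neq0$.

We consider sequences satisfying Eq. (2.3), with $s_k\in K$. The points $x_k$ need not be successive iterates. With $\varepsilon_k=\|x_k-x^*\|$, the assumptions are:

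**(A1)** $0<\varepsilon_k\to0$, $w_k\to0$, and $\{B_k\}$, $\{\lambda_k\}$ are bounded.

**(A2)** The full steps are superlinear: $\|x_k+d_k-x^*\|=o(\varepsilon_k)$.

**(A3)** $d_k^TB_kd_k\ge\kappa\|d_k\|^2$ for some $\kappa>0$.

In nonlinear programming, the bound on $\{\lambda_k\}$ follows from the other assumptions if the active gradients at $x^*$ are independent. Define

$$V^*=\{\lambda:\nabla L(x^*,\lambda)=0,\ \langle\lambda,g(x^*)\rangle=0\},\qquad\Lambda=V^*\cap K^\circ,\qquad\delta_k=\operatorname{dist}(\lambda_k,\Lambda).$$

**Lemma 3.1.** Under (A1) and (A2), $x^*$ is feasible, $\Lambda\ne\emptyset$, $\delta_k\to0$, and

$$\nabla L(x^*,\lambda_k)=O(\varepsilon_k),\qquad\operatorname{dist}(\lambda_k,V^*)=O(\varepsilon_k).\tag{3.3}$$

*Proof:* By (A2), $\|d_k\|/\varepsilon_k\to1$. Hence $z_k-g(x^*)=O(\varepsilon_k)$, and $g(x^*)\in K$. From Eq. (2.3), both $\nabla L(x^*,\lambda_k)$ and $\langle\lambda_k,g(x^*)\rangle=\langle\lambda_k,g(x^*)-z_k\rangle$ are $O(\varepsilon_k)$. Every accumulation point of the bounded sequence $\{\lambda_k\}$ thus lies in $\Lambda$. Finally, the distance to the solution set of a consistent linear system is at most a constant times the residual. ●

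Let $\bar\lambda_k$ be the projection of $\lambda_k$ on $\Lambda$, and let $f^*=f(x^*)$. To cover indefinite matrices, such as exact Hessians, we also allow the following substitute for (A3):

**(A3′)** $f(x_k)+\langle\bar\lambda_k,w_k\rangle+b\|w_k\|^2\ge f^*+\kappa\varepsilon_k^2$ for some $b,\kappa>0$ and all large $k$.

This is quadratic growth of the ordinary augmented Lagrangian, required only along the sequence. Next put

$$u_k=f(x_k)+\langle\lambda_k,w_k\rangle-f^*,\qquad h_k=d_k^T\nabla^2L(x^*,\lambda_k)d_k.$$

**Lemma 3.2.** Under (A1) and (A2),

$$u_k=p_k-\tfrac12h_k+o(\varepsilon_k^2),\tag{3.4}$$

$$u_k\ge\tfrac12h_k-\delta_k\|w_k\|+o(\varepsilon_k^2).\tag{3.5}$$

*Proof:* Let $\ell_k=f(x_k)+\nabla f(x_k)^Td_k-f^*$. For every $\lambda$,

$$L(x_k,\lambda)+\nabla L(x_k,\lambda)^Td_k=f^*+\ell_k+\langle\lambda,z_k\rangle.\tag{3.6}$$

First take $\lambda=\lambda_k$. This gives $u_k=\ell_k+p_k$ and, by Taylor expansion at $x_k$,

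$$L(x_k+d_k,\lambda_k)=f^*+\ell_k+\tfrac12h_k+o(\varepsilon_k^2).$$

Expanding at $x^*$ instead, and using (A2) and Eq. (3.3), we have

$$L(x_k+d_k,\lambda_k)=L(x^*,\lambda_k)+o(\varepsilon_k^2)\le f^*+o(\varepsilon_k^2).$$

Hence $\ell_k\le-\frac12h_k+o(\varepsilon_k^2)$.

Now take $\lambda=\bar\lambda_k$. We have $L(x^*,\bar\lambda_k)=f^*$, $\nabla L(x^*,\bar\lambda_k)=0$, $\delta_k\to0$ and $x_k-x^*=-d_k+o(\varepsilon_k)$. Consequently

$$L(x_k,\bar\lambda_k)=f^*+\tfrac12h_k+o(\varepsilon_k^2),\qquad\nabla L(x_k,\bar\lambda_k)^Td_k=-h_k+o(\varepsilon_k^2).\tag{3.7}$$

Since $\langle\bar\lambda_k,z_k\rangle\le0$, Eq. (3.6) gives $\ell_k\ge-\frac12h_k+o(\varepsilon_k^2)$. The two bounds on $\ell_k$ prove Eq. (3.4). Lastly,

$$u_k=L(x_k,\bar\lambda_k)-f^*-\langle\bar\lambda_k,s_k\rangle+\langle\lambda_k-\bar\lambda_k,w_k\rangle,$$

so Eq. (3.5) follows from Eq. (3.7) and $\langle\bar\lambda_k,s_k\rangle\le0$. ●

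When Eqs. (3.4) and (3.5) are added, the curvature terms cancel:

$$2u_k\ge p_k-\delta_k\|w_k\|+o(\varepsilon_k^2).\tag{3.8}$$

This is why no second-order condition or active set identification is needed. It remains to absorb the term $\delta_k\|w_k\|$ into the penalty.

**Lemma 3.3.** Assume (A1) and (A2). Let $0<\theta\le1$ and $\rho=2/(2-\theta)$. Suppose that either

(a) $\delta_k=O(\varepsilon_k^\theta)$ and $P(t)/t^\rho\to\infty$ as $t\to0$, or

(b) $\theta<1$, $\delta_k=o(\varepsilon_k^\theta)$ and $P=P_\rho$.

Then

$$\max_{0\le t\le\|w_k\|}\big[\delta_kt+t^2-\eta P(t)\big]=o(\varepsilon_k^2)\quad\text{for every }\eta>0.\tag{3.9}$$

*Proof:* Choose $\nu_k>0$ with $P(t)\ge\nu_kt^\rho$ on $[0,\|w_k\|]$. We can take $\nu_k\to\infty$ in case (a), and $\nu_k=1/\rho$ in case (b). In both cases $t^2\le\eta P(t)/2$ on this interval for large $k$.

With $a_k=\eta\nu_k/2$, the bracket is then at most $\delta_kt-a_kt^\rho$. This is positive only if $t<(\delta_k/a_k)^{1/(\rho-1)}$. Since $\rho/(\rho-1)=2/\theta$, the maximum lies between zero and $a_k^{-1/(\rho-1)}\delta_k^{2/\theta}=o(\varepsilon_k^2)$. ●

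**Theorem 3.4.** Assume (A1), (A2), and either (A3) or (A3′). Let $P'(0)=0$, and let Eq. (3.9) hold. Then, for every $c>0$ and $\sigma\in(0,\frac12)$, there is $\kappa'>0$ such that for all large $k$

$$m_k(1)\le m_k(0)+\sigma\min\{m_k'(0),0\}-\kappa'\|d_k\|^2.\tag{3.10}$$

Moreover, if $\alpha_k$ minimizes $m_k$ on $[0,1]$, then $\alpha_k\to1$.

*Proof:* For some $b\ge1$,

$$u_k\ge\tfrac12\kappa\varepsilon_k^2-b\big(\delta_k\|w_k\|+\|w_k\|^2\big)+o(\varepsilon_k^2).\tag{3.11}$$

Under (A3) this follows from Eqs. (3.2) and (3.8). Under (A3′) it follows from the definition of $u_k$.

Because $P'(0)=0$ and $w_k\to0$, deleting the remainder inside $P$ in Eq. (3.1) changes the value by $o(\varepsilon_k^2)$. Put $\beta=1-\alpha$. Taylor expansion and Eq. (3.4) give, uniformly for $\alpha\in[0,1]$,

$$\begin{aligned}m_k(\alpha)-f^*&=u_k-\alpha p_k+\tfrac12\alpha^2h_k+cP(\beta\|w_k\|)+o(\varepsilon_k^2)\\&=\beta^2u_k+\alpha\beta\big(u_k-\tfrac12h_k\big)+cP(\beta\|w_k\|)+o(\varepsilon_k^2).\end{aligned}\tag{3.12}$$

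In particular, $m_k(0)-m_k(1)=u_k+cP(\|w_k\|)+o(\varepsilon_k^2)$.

Let $\sigma'\in\{0,\sigma\}$ and write $u_k=2\sigma'u_k+(1-2\sigma')u_k$. Estimate the first part by Eq. (3.8) and the second by Eq. (3.11). By Eqs. (2.5) and (3.2), we also have $m_k'(0)\ge-p_k-2cP(\|w_k\|)$. Therefore

$$m_k(0)-m_k(1)+\sigma'm_k'(0)\ge(1-2\sigma')\big[\tfrac12\kappa\varepsilon_k^2+cP(\|w_k\|)\big]-b\big(\delta_k\|w_k\|+\|w_k\|^2\big)+o(\varepsilon_k^2).$$

By Eq. (3.9), the right side is at least $\frac12(1-2\sigma')\kappa\varepsilon_k^2+o(\varepsilon_k^2)$. The two choices of $\sigma'$ give Eq. (3.10).

For the last assertion, insert Eqs. (3.5) and (3.11) in Eq. (3.12), and put $t=\beta\|w_k\|$. Uniformly in $\alpha$,

$$m_k(\alpha)-m_k(1)\ge\tfrac12\kappa\beta^2\varepsilon_k^2-b(\delta_kt+t^2)+cP(t)+o(\varepsilon_k^2)\ge\tfrac12\kappa\beta^2\varepsilon_k^2+o(\varepsilon_k^2).$$

At a minimizer the left side is nonpositive, so $\beta\to0$. ●

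We turn to the converse. Call $P$ *admissible for $K$* if $m_k(1)<m_k(0)$ for all large $k$, for every problem (2.1) with this cone, every $c>0$, and every sequence satisfying (A1) to (A3).

**Theorem 3.5.** Let $K$ be any closed convex cone, $1<\rho<2$ and $\theta=2-2/\rho$. The following are equivalent.

(i) $P_\rho$ is admissible for $K$.

(ii) For every affine subspace $V$ meeting $K^\circ$, and every bounded sequence $\mu_j\in K^\circ\setminus V$ with $\operatorname{dist}(\mu_j,V)\to0$,

$$\operatorname{dist}(\mu_j,V\cap K^\circ)=o\big(\operatorname{dist}(\mu_j,V)^\theta\big).\tag{3.13}$$

When they hold, both conclusions of Theorem 3.4 are valid for $P_\rho$ under (A1), (A2), and either (A3) or (A3′).

*Proof:* Assume (ii). Taking $V=V^*$ and using Eq. (3.3) gives $\delta_k=o(\varepsilon_k^\theta)$; note that $\delta_k=0$ whenever $\lambda_k\in V^*$. Lemma 3.3(b) and Theorem 3.4 then yield (i) and the final assertion.

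Now assume (i), and let $V$ and $\mu_j$ be as in (ii). Put

$$r_j=\operatorname{dist}(\mu_j,V),\qquad D_j=\operatorname{dist}(\mu_j,V\cap K^\circ)\ge r_j,\qquad\eta_j=2r_j^2/D_j^2.$$

The sequence $\{D_j\}$ is bounded. Write $V$ as the zero set of $R(\lambda)=a+A^T\lambda$, where $A$ has orthonormal columns. Then $\|R(\lambda)\|=\operatorname{dist}(\lambda,V)$. We apply admissibility to the problem

$$f(x)=a^Tx+2\|x\|^2,\qquad g(x)=Ax,\qquad x^*=0.\tag{3.14}$$

For $0<\eta\le\eta_j$, define

$$\psi_j(\eta)=\min_{\lambda\in K^\circ}\Big\{\tfrac12\|\lambda-\mu_j\|^2+\frac{\|R(\lambda)\|^2}{2\eta}\Big\},\tag{3.15}$$

and let $\lambda$ be the minimizer. Comparison with $\mu_j$, and with its projection on $V\cap K^\circ$, gives

$$\psi_j(\eta)\le\min\Big\{\frac{r_j^2}{2\eta},\frac{D_j^2}{2}\Big\},\qquad\|R(\lambda)\|\le r_j,\qquad\|\lambda-\mu_j\|\le D_j.\tag{3.16}$$

Set

$$x=-\tfrac13R(\lambda),\qquad w=\tfrac13\eta(\lambda-\mu_j),\qquad s=Ax-w,\qquad d=-x,\qquad B=I.$$

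The optimality conditions of Eq. (3.15) state that $s\in K$ and $\langle\lambda,s\rangle=0$. Also $\nabla L(x,\lambda)=R(\lambda)+4x=-Bd$. Thus Eq. (2.3) holds with $z=0$. The function (2.7) for these data satisfies

$$m(1)=0,\qquad m(0)=R(\lambda)^Tx+2\|x\|^2+cP_\rho(\|w\|)=-\|x\|^2+cP_\rho(\|w\|).$$

By Eq. (3.16), the multipliers $\lambda$ are bounded, $\|x\|\le r_j$, and $\|w\|\le\eta D_j/3\le r_j$.

Fix $c>0$. For all large $j$, we must have $\|x\|^2\le cP_\rho(\|w\|)$ for every $\eta\in(0,\eta_j]$. Otherwise the violating data would form a sequence satisfying (A1) to (A3) with $m(1)>m(0)$. Since $P_\rho(t)\le2t^\rho$ for $t\le1$, it follows that

$$\|R(\lambda)\|^2\le6c(\eta D_j)^\rho.$$

Using the minimizer for $\eta$ as a trial point for $\eta/2$, we get

$$\psi_j(\eta/2)-\psi_j(\eta)\le\frac{\|R(\lambda)\|^2}{2\eta}\le3cD_j^\rho\eta^{\rho-1}.\tag{3.17}$$

As $\eta\to0$ with $j$ fixed, $\|R(\lambda)\|^2\le\eta D_j^2\to0$. The minimizers therefore accumulate only in $V\cap K^\circ$, and $\psi_j(\eta)\to D_j^2/2$. On the other hand, $\psi_j(\eta_j)\le D_j^2/4$. Summing Eq. (3.17) over $\eta=2^{-i}\eta_j$, $i\ge0$, gives

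$$\frac{D_j^2}{4}\le\frac{3c}{1-2^{1-\rho}}\,D_j^\rho\Big(\frac{2r_j^2}{D_j^2}\Big)^{\rho-1}.$$

Hence $\limsup_jD_j/r_j^\theta\le(Cc)^{1/\rho}$, where $C$ depends only on $\rho$. Since $c>0$ was arbitrary, Eq. (3.13) follows. ●

To apply these theorems we use known error bounds. If an affine subspace $V$ meets $K^\circ$, then on each bounded subset of $K^\circ$ there is a constant $C$ such that

$$\operatorname{dist}(\lambda,V\cap K^\circ)\le C\operatorname{dist}(\lambda,V)^\theta\tag{3.18}$$

in each of the following cases:

- $K$ is polyhedral and $\theta=1$ (Hoffman [10]).
- $K=\mathbb S^N_-$ and $\theta=2^{1-N}$ (Sturm [22]; see also [21]).
- $K$ is semialgebraic, for some $\theta\in(0,1]$ depending on $V$ and the bounded set (the Łojasiewicz inequality [2]).

**Corollary 3.6.** Let $P$ be any penalty term. Limits below are taken as $t\to0$.

(a) For $K=\{0\}^i\times\mathbb R^j_-$ with $i+j\ge1$, $P$ is admissible if and only if $P'(0)=0$ and $P(t)/t^2\to\infty$.

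(b) For $K=\mathbb S_-^N$, $P$ is admissible if and only if $P'(0)=0$ and $P(t)/t^{\rho_N}\to\infty$, where

$$\rho_N=\frac{2^N}{2^N-1}.\tag{3.19}$$

(c) $P_{\log}$ is admissible for every semialgebraic closed convex cone.

In each admissible case, both conclusions of Theorem 3.4 hold under (A1), (A2), and either (A3) or (A3′).

*Proof:* Eqs. (3.3) and (3.18) give $\delta_k=O(\varepsilon_k^\theta)$. Lemma 3.3(a) and Theorem 3.4 then prove all the positive assertions, since $2/(2-2^{1-N})=\rho_N$. Necessity in (a) and (b) is proved by the examples of Section 5. ●

The upper limits for the exponent are thus $2,\frac43,\frac87,\dots$ for $N=1,2,3,\dots$. No fixed exponent serves all semidefinite programs, whereas $P_{\log}$ does.

For some cones no exponent in $(1,2)$ is admissible. Let $K^\circ$ be the exponential cone, the closure of $\{y:y_2>0,\ y_3\ge y_2e^{y_1/y_2}\}$, for which Hölder error bounds are known to fail [15]. With $V=\{y_3=0\}$, the points $(-1,t,te^{-1/t})$ violate Eq. (3.13) for every $\theta>0$.

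## 4. Global Convergence

The function $m_k$ changes with $\lambda_k$, so descent at each iteration does not by itself imply convergence. As in [19], we keep $c$ fixed and measure progress by the absolute value merit function. Here that function appears only in the proof. Its increases are controlled by making the steps square summable, a device familiar from diminishing stepsize methods.

Fix $\Delta>0$ and $\sigma\in(0,\frac12)$, and put

$$T_k=\sum_{i<k}\|x_{i+1}-x_i\|,\qquad\Delta_k=\frac{\Delta}{(1+T_k)^2}.\tag{4.1}$$

Let $s_k$ be the projection of $g(x_k)$ on $K$. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ satisfying

$$\alpha\|d_k\|\le\Delta_k,\qquad m_k(\alpha)\le m_k(0)+\sigma\alpha m_k'(0).\tag{4.2}$$

If $d_k=0$, then $x_k$ is a Karush-Kuhn-Tucker (KKT) point and the method stops. We consider an infinite run.

**Theorem 4.1.** Let $P$ be any penalty term and $c>0$ any constant. Suppose that Eq. (2.3) is solvable at every iteration, that $\{x_k\}$, $\{\lambda_k\}$, $\{B_k\}$ are bounded, and that $B_k\succeq\kappa I$ with $\kappa>0$.

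(i) Every accumulation point of $\{x_k\}$ is a KKT point.

(ii) Suppose also that $x_k\to x^*$, that (A2) holds, and that $P$ is admissible by Theorem 3.5 or Corollary 3.6. Then $\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.

*Proof:* By Eq. (2.3), $\{d_k\}$ is bounded. Below, $C$ denotes constants independent of $k$. Convexity and Eq. (2.5) give

$$P((1-\alpha)t)-P(t)\le-\alpha P(t)\le-\sigma\alpha tP'(t).$$

Since $P$ is Lipschitz on bounded intervals, Eqs. (3.1) and (3.2) imply

$$m_k(\alpha)-m_k(0)-\sigma\alpha m_k'(0)\le\big[-(1-\sigma)\kappa\alpha+C\alpha^2\big]\|d_k\|^2.$$

Hence, for some $\bar\alpha\in(0,1]$,

$$\alpha_k\|d_k\|\ge\tfrac12\min\{\bar\alpha\|d_k\|,\Delta_k\}.\tag{4.3}$$

Next, $1+T_{k+1}\le(1+\Delta)(1+T_k)$, so

$$\sum_k\alpha_k^2\|d_k\|^2\le\Delta\sum_k\frac{T_{k+1}-T_k}{(1+T_k)^2}\le\Delta(1+\Delta)\sum_k\Big(\frac1{1+T_k}-\frac1{1+T_{k+1}}\Big)<\infty.\tag{4.4}$$

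Let $F(x)=f(x)+M\operatorname{dist}(g(x),K)$, with $M\ge\sup_k\|\lambda_k\|$. By Eq. (2.3),

$$\nabla f(x_k)^Td_k=-d_k^TB_kd_k+\langle\lambda_k,g(x_k)\rangle\le-\kappa\|d_k\|^2+M\operatorname{dist}(g(x_k),K).$$

By convexity, $\operatorname{dist}(g(x_k)+\alpha g'(x_k)d_k,K)\le(1-\alpha)\operatorname{dist}(g(x_k),K)$. As in [9], it follows that

$$F(x_{k+1})\le F(x_k)-\kappa\alpha_k\|d_k\|^2+C\alpha_k^2\|d_k\|^2.$$

Since $\{F(x_k)\}$ is bounded, Eq. (4.4) gives $\sum_k\alpha_k\|d_k\|^2<\infty$.

Suppose that an accumulation point $\bar x$ is not a KKT point. Then there are $r,\gamma>0$ such that $\|d_k\|\ge\gamma$ whenever $\|x_k-\bar x\|\le r$. Otherwise a passage to the limit in Eq. (2.3) would give the KKT conditions at $\bar x$.

The steps that start in this ball therefore have finite total length. Choose an iterate within $r/2$ of $\bar x$ after which that total is less than $r/2$. From then on the sequence stays in the ball. Thus $\{T_k\}$ is bounded, and $\Delta_k$ is bounded away from zero. By Eq. (4.3), so are the step lengths, which contradicts the boundedness of $\{T_k\}$. This proves (i).

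In (ii), $x^*$ is a KKT point, so $w_k\to0$. Also $x_k\ne x^*$, because the subproblem at $x^*$ has only the solution $d=0$. Thus (A1) to (A3) hold. For large $k$,

$$\varepsilon_{k+1}\le(1-\alpha_k)\varepsilon_k+\alpha_k\,o(\varepsilon_k)\le\varepsilon_k-\tfrac12\alpha_k\|d_k\|.$$

Hence $\{T_k\}$ is bounded, and $\|d_k\|\le\Delta_k$ eventually. By Eq. (3.10), $\alpha=1$ then satisfies both tests in Eq. (4.2). ●

## 5. The Algorithmic Implementation and Examples

An iteration solves one subproblem (2.2), projects $g(x_k)$ on $K$, and backtracks according to Eq. (4.2). Each trial requires only values of $f$ and $g$. There is no correction step, and neither $c$ nor $P$ is updated.

We now prove necessity in Corollary 3.6. Each example is a family of data, indexed by $t\downarrow0$, that satisfies (A1) to (A3) with $x^*=0$. The slack is the projection of $g(x)$, and $q>0$ is a constant. The first two examples have a single constraint and are valid for both $K=\mathbb R_-$ and $K=\{0\}$. Padding $g$ with zeros transfers them to every cone in parts (a) and (b).

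**Example 5.1.** This problem is of the type introduced by Maratos [16]. Let

$$g(x)=x_2+qx_1^2,\qquad f(x)=\tfrac12x_1^2-g(x).$$

At $x=(t,-qt^2)$, with $B=I$ and $s=0$, Eq. (2.3) is solved by

$$d=-\frac{t}{1+4q^2t^2}\,(1,-2qt),\qquad\lambda=1-d_2.$$

Then $x+d=O(t^2)$, $g(x+d)=qd_1^2$, and

$$m(1)-m(0)=\big(cqP'(0)-\tfrac12\big)t^2+o(t^2).$$

If $P'(0)>0$, the step is rejected for large $q$. Admissibility therefore requires $P'(0)=0$.

**Example 5.2.** Let $f(x)=-x+\frac12(q+2)x^2$ and $g(x)=x$. At $x=t$, with $B=1$ and $s=0$, we have $d=-t$ and $\lambda=1-(q+1)t$. Hence

$$m(1)-m(0)=\tfrac12qt^2-cP(t).$$

If $\liminf P(t)/t^2<\infty$, this is positive along a sequence $t\to0$ for large $q$. This completes part (a), and part (b) for $N=1$.

**Example 5.3.** Let $K=\mathbb S^N_-$ with $N\ge2$, and put $\theta=2^{1-N}$. Denote the unit vectors by $e_j$, and let $E=e_1e_1^T$. For $x\in\mathbb R^N$, let $G(x)$ be the symmetric matrix whose only nonzero entries on or above the diagonal are

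$$G_{11}=x_N,\quad G_{jj}=x_{j-1}\ (2\le j\le N),\quad G_{1j}=-\tfrac12x_j\ (2\le j<N),\quad G_{1N}=\tfrac12x_N.$$

The problem is

$$\text{minimize } -x_N+\tfrac12q\|x\|^2\quad\text{subject to } G(x)+x_1^2E\preceq0.\tag{5.1}$$

It is convex, with a strongly convex objective. It is also strictly feasible. Indeed, if $x_N=-1$ and $x_{j-1}=-Nx_j^2$, a Schur complement shows that $G(x)\prec0$, and a small positive multiple of $x$ is strictly feasible.

The adjoint of $G$ is

$$G^*(\lambda)=(\lambda_{22},\ \lambda_{33}-\lambda_{12},\ \dots,\ \lambda_{NN}-\lambda_{1,N-1},\ \lambda_{11}+\lambda_{1N}).$$

This chain is adapted from the worst-case example of Sturm [22]. If $\lambda\succeq0$ and $G^*(\lambda)=e_N$, then rows $2,\dots,N$ of $\lambda$ vanish successively. Hence $x^*=0$ is the solution, with the unique multiplier $E$.

For $2\le j\le N$, define

$$y_j=t^{2^{N-j}},\qquad y=(1,y_2,\dots,y_N),\qquad\omega=y_2^2=t^{1/\theta},\qquad b_j=2^{j-2}\omega/y_j^2,$$

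and put

$$S=-\sum_{j=2}^Nb_j(e_j-y_je_1)(e_j-y_je_1)^T,\qquad v=(-b_2,\dots,-b_N,\,2b_Nt).$$

The matrix $S$ is negative semidefinite, with kernel spanned by $y$. Also $v_1=-1$ and $v\to-e_1$. Using $b_{j+1}=2b_jy_j$ and comparing entries, we obtain

$$G(v)=S+\zeta E,\qquad\zeta=2^{N-1}\omega/t+(2^{N-1}-1)\omega.\tag{5.2}$$

With $\tau=\omega/(q+1)$ and $\tau'=\tau^2/(\zeta+2\tau)$, take

$$x=\tau v,\quad d=(\tau'-\tau)v,\quad\lambda=\frac{yy^T}{1+t},\quad B=\frac{\tau}{\tau-\tau'}\operatorname{diag}\Big(\frac{1+qt}{1+t},q,\dots,q\Big).\tag{5.3}$$

Then

$$z=\tau'S+(\tau'\zeta-\tau^2+2\tau\tau')E=\tau'S,\qquad\nabla L(x,\lambda)=q\tau v+\frac{\omega-2\tau}{1+t}e_1=-Bd.$$

Thus Eq. (2.3) holds. The subproblem multiplier is unique: complementarity makes it a multiple of $yy^T$, and the last component of the stationarity equation fixes the factor. Since $\tau'/\tau=O(t)$ and $B\to\operatorname{diag}(1,q,\dots,q)$, assumptions (A1) to (A3) hold.

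The function $L(\cdot,\lambda)$ is quadratic with Hessian $qI+2E/(1+t)$, and $d=\tau(e_1+o(1))$. Hence

$$L(x+d,\lambda)-L(x,\lambda)=\big(\tfrac12q+o(1)\big)\tau^2.$$

Moreover, $g(x)=\tau S+\xi E$, where

$$\xi=\tau\zeta+\tau^2=2^{N-1}(q+1)^{1-\theta}\tau^{2-\theta}(1+o(1)).$$

Since $\tau S\in K$, the projection $s$ satisfies $\|w\|\le\xi$. By the Cauchy-Schwarz inequality,

$$-\langle\lambda,s\rangle=\langle\lambda,w\rangle-\langle\lambda,g(x)\rangle\le\frac{\xi(\|y\|^2-1)}{1+t}=O(t\tau^2).$$

Combining these estimates,

$$m(1)-m(0)\ge\big(\tfrac12q+o(1)\big)\tau^2-cP(\xi).\tag{5.4}$$

Suppose that $P(\xi_k)\le C\xi_k^{\rho_N}$ along some sequence $\xi_k\downarrow0$. For each $q$, the quantity $\xi$ is positive, continuous in $t$, and tends to zero. We can therefore choose $t_k\to0$ with $\xi=\xi_k$. Along this sequence,

$$cP(\xi)\le cC\,2^{(N-1)\rho_N}(q+1)^{2-\rho_N}\tau^2(1+o(1)).$$

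Since $2-\rho_N<1$, the right side of Eq. (5.4) is eventually positive when $q$ is large. This completes the proof of Corollary 3.6. ●

If $P=P_\rho$ with $\rho>\rho_N$, then $P(\xi)=o(\tau^2)$. The single problem (5.1) with $q=1$ then exhibits the Maratos effect for *every* value of $c$. This includes the ordinary quadratic augmented Lagrangian in the form (2.4), already for matrices of order two.

## 6. Conclusion

With bounded multipliers and bounded, uniformly positive definite matrices, the merit function (2.4) with an admissible penalty term eventually accepts every superlinear SQP step, at any fixed penalty coefficient. For exponents in $(1,2)$, admissibility is equivalent to an error bound for the polar cone. For nonlinear and semidefinite programming, we have characterized all admissible penalty terms in the class (2.5).

The results are asymptotic, and the neighborhood of acceptance depends on the problem and on $c$. The negative examples give rejected steps from points arbitrarily near a solution; they do not assert rejection at every iteration of one run. Global convergence relies on the step bound (4.1) as well as on the merit function. No numerical experiments are reported, and the practical choice between $P_\rho$ and $P_{\log}$ remains to be examined.

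## References

[1] Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[2] Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998, Section 2.6.

[3] Bonnans, J. F., "Asymptotic Admissibility of the Unit Stepsize in Exact Penalty Methods," SIAM J. Control Optim., Vol. 27, pp. 631-641, 1989.

[4] Bonnans, J. F., "Local Analysis of Newton-Type Methods for Variational Inequalities and Nonlinear Programming," Appl. Math. Optim., Vol. 29, pp. 161-186, 1994.

[5] Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C., "The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization," Math. Programming Study, Vol. 16, pp. 1-17, 1982.

[6] Facchinei, F., "Minimization of SC¹ Functions and the Maratos Effect," Oper. Res. Lett., Vol. 17, pp. 131-137, 1995.

[7] Gill, P. E., Kungurtsev, V., and Robinson, D. P., "A Stabilized SQP Method: Superlinear Convergence," Math. Programming, Vol. 163, pp. 369-410, 2017.

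[8] Gill, P. E., Murray, W., Saunders, M. A., and Wright, M. H., "Some Theoretical Properties of an Augmented Lagrangian Merit Function," in *Advances in Optimization and Parallel Computing* (P. M. Pardalos, ed.), North-Holland, 1992, pp. 101-128.

[9] Han, S. P., "A Globally Convergent Method for Nonlinear Programming," J. Optim. Theory Appl., Vol. 22, pp. 297-309, 1977.

[10] Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, Vol. 49, pp. 263-265, 1952.

[11] Izmailov, A. F., "Accelerating Convergence of a Globalized Sequential Quadratic Programming Method to Critical Lagrange Multipliers," Comput. Optim. Appl., Vol. 80, pp. 943-978, 2021.

[12] Izmailov, A. F., Solodov, M. V., and Uskov, E. I., "Globalizing Stabilized Sequential Quadratic Programming Method by Smooth Primal-Dual Exact Penalty Function," J. Optim. Theory Appl., Vol. 169, pp. 148-178, 2016.

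[13] Kort, B. W., and Bertsekas, D. P., "A New Penalty Function Method for Constrained Minimization," Proc. IEEE Conf. Decision and Control, New Orleans, 1972.

[14] Li, J. L., and Zhang, H., "A Superlinearly Convergent SSDP Algorithm for Nonlinear Semidefinite Programming," J. Inequal. Appl., Article 219, 2019.

[15] Lindstrom, S. B., Lourenço, B. F., and Pong, T. K., "Error Bounds, Facial Residual Functions and Applications to the Exponential Cone," Math. Programming, Vol. 200, pp. 229-278, 2023.

[16] Maratos, N., "Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems," Ph.D. Thesis, University of London, 1978.

[17] Mayne, D. Q., and Polak, E., "A Superlinearly Convergent Algorithm for Constrained Optimization Problems," Math. Programming Study, Vol. 16, pp. 45-61, 1982.

[18] Oikonomidis, K. A., Bodard, A., Laude, E., and Patrinos, P., "Global Convergence Analysis of the Power Proximal Point and Augmented Lagrangian Method," arXiv:2312.12205, 2023.

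[19] Papadakis, N. A., and Papalambros, P. Y., "Essentially Quadratic Penalty Functions and the Maratos Effect," Technical Report UM-MEAM-89-06, The University of Michigan, Ann Arbor, 1989.

[20] Powell, M. J. D., and Yuan, Y., "A Recursive Quadratic Programming Algorithm That Uses Differentiable Exact Penalty Functions," Math. Programming, Vol. 35, pp. 265-278, 1986.

[21] Sremac, S., Woerdeman, H. J., and Wolkowicz, H., "Error Bounds and Singularity Degree in Semidefinite Programming," arXiv:1908.04357, 2019.

[22] Sturm, J. F., "Error Bounds for Linear Matrix Inequalities," SIAM J. Optim., Vol. 10, pp. 1228-1248, 2000.

[23] Ulbrich, S., "On the Superlinear Local Convergence of a Filter-SQP Method," Math. Programming, Vol. 100, pp. 217-245, 2004.
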